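# On the VC Dimension of Higher-Order Neurons: A Dominant Monomial Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Schmitt's theorem that the Vapnik-Chervonenkis (VC) dimension of a higher-order neuron with $k$ monomials in $n$ variables is at least $nk+1$. The proof is a single induction on $k$, works with an explicit set of integer points, and yields the larger bound $(n+1)k+1$. Each step adds a monomial that is negligible on the points already classified and dominant on $n+1$ new points, where its signs are set by its coefficient and the parities of its exponents. A variant shatters $nk+1$ points with positive coordinates.

## 1 Introduction

A higher-order neuron classifies its input by the sign of a polynomial in which the number of monomials is limited but the degree is not. Its VC dimension (Vapnik and Chervonenkis, 1971) is the largest number of points that it can classify in all possible ways. This quantity governs how many examples are required for learning (see, e.g., Anthony and Bartlett, 1999).

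Schmitt (2005, Theorem 4) proved that, for all $n,k\ge 1$, the neuron with $k$ monomials in $n$ variables has VC dimension at least $nk+1$ (see also Schmitt, 2004). This improved on a bound obtained from the work of Littlestone (1988) on monotone Boolean formulas. Schmitt's proof, the only earlier one that we know of, first classifies points by unions of balls, then passes to Gaussian radial basis function (RBF) networks, and finally converts these networks into polynomials.

We prove the theorem here by constructing the polynomials directly. This has three advantages. First, the only analytic fact required is that $r^N$ tends to $0$ for $0\le r<1$ and to infinity for $r>1$. Second, one explicit construction covers all $n$ and $k$. Third, the bound rises to $(n+1)k+1$.

Both ingredients of the proof have a history. Letting different terms of a polynomial dominate at different scales is a classical way to show that Descartes' rule of signs is sharp (see, e.g., Grabiner, 1999). Karpinski and Werther (1993) obtained bounds linear in the number of terms for sparse polynomials in one variable. As we recall it, their lower bound also enlarges a shattered set by adding one term of high degree at a time, and we claim no originality for this device. The other ingredient is the textbook fact that parity functions and their complements shatter the origin together with the unit vectors of the Boolean cube. Our contribution is to combine the two, so that every monomial gains $n+1$ points.

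Section 2 fixes the terminology, and Section 3 states the fact about parities in the form we need. The bound is proved in Section 4. In Section 5 we compare the proof with the earlier one and treat positive inputs.

## 2 Definitions

We use the model of Schmitt (2005). The *higher-order neuron with $k$ monomials in $n$ variables* computes the class $\mathcal F_{n,k}$ of all functions on $\mathbb R^n$ of the form

$$a_0+\sum_{i=1}^k a_i\,x_1^{b_{i,1}}\cdots x_n^{b_{i,n}},$$

where the $a_i$ are real and the $b_{i,j}$ are nonnegative integers. We call a real multiple of a monomial a *term*. Thus $\mathcal F_{n,0}$ consists of the constants, and adding a term to a member of $\mathcal F_{n,k-1}$ gives a member of $\mathcal F_{n,k}$.

A *dichotomy* of a finite set $P\subseteq\mathbb R^n$ is a map $s:P\to\{-1,1\}$. A class *shatters* $P$ if, for each dichotomy $s$, it contains a function that is nonnegative where $s=1$ and negative where $s=-1$. Its *VC dimension* is the supremum of the sizes of the sets it shatters. We say that $f$ *strictly induces* $s$ if

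$$s(\boldsymbol p)f(\boldsymbol p)>0\qquad\text{for all }\boldsymbol p\in P.$$

A class that strictly induces all dichotomies of $P$ shatters $P$.

## 3 An Ancillary Construction

Let $\boldsymbol v_0=(1,\ldots,1)\in\mathbb R^n$ and, for $j=1,\ldots,n$, let $\boldsymbol v_j$ be $\boldsymbol v_0$ with its $j$-th component changed to $-1$. A single term can take arbitrary signs on these $n+1$ points.

**Lemma 1.** *For all $s_0,\ldots,s_n\in\{-1,1\}$ there is a term $g$ with $g(\boldsymbol v_j)=s_j$ for $j=0,\ldots,n$.*

*Proof.* Take $g(\boldsymbol x)=s_0\prod_{j:\,s_j\ne s_0}x_j$, the empty product being $1$. Then $g(\boldsymbol v_j)$ equals $-s_0$ if $s_j\neq s_0$, and $s_0$ otherwise. $\square$

## 4 VC Dimension Bound via Dominant Monomials

The shattered set consists of the origin and $k$ scaled copies of the points of Lemma 1.

**Theorem 2.** *Let $n,k\ge1$. The class $\mathcal F_{n,k}$ shatters the set*

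$$P_k=\{\boldsymbol 0\}\cup\{\,i\boldsymbol v_j: 1\le i\le k,\ 0\le j\le n\,\}.$$

*Hence its VC dimension is at least $(n+1)k+1$ and, in particular, at least $nk+1$.*

*Proof.* We show by induction on $k\ge0$ that every dichotomy of $P_k$ is strictly induced by a member of $\mathcal F_{n,k}$. For $P_0=\{\boldsymbol 0\}$, the constants $\pm1$ suffice.

Let $k\ge1$ and let $s$ be a dichotomy of $P_k$. By the induction hypothesis, some $f\in\mathcal F_{n,k-1}$ strictly induces $s$ on $P_{k-1}$. By Lemma 1, some term $g$ satisfies $g(\boldsymbol v_j)=s(k\boldsymbol v_j)$ for $j=0,\ldots,n$. For positive integers $N$, consider the term

$$h_N(\boldsymbol x)=g(\boldsymbol x/k)\left(\frac{x_1}{k-1/2}\right)^{2N},$$

and let $N\to\infty$.

- At an old point $\boldsymbol p\in P_{k-1}$ we have $|p_1|\le k-1$, so $h_N(\boldsymbol p)\to0$.
- At a new point $\boldsymbol p=k\boldsymbol v_j$ we have $|p_1|=k$ and $g(\boldsymbol p/k)=s(\boldsymbol p)$, so $s(\boldsymbol p)h_N(\boldsymbol p)\to+\infty$.

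In both cases $s(\boldsymbol p)\bigl(f(\boldsymbol p)+h_N(\boldsymbol p)\bigr)>0$ for all large $N$. Since $P_k$ is finite, one $N$ serves for all points, and $f+h_N\in\mathcal F_{n,k}$ strictly induces $s$. $\square$

This completes the proof of Schmitt's theorem.

We remark that the value $(n+1)k+1$ is exact for $n=1$, by the usual count of roots. If $2k+2$ points on the line were shattered, some $f\in\mathcal F_{1,k}$ would induce the alternating dichotomy. After a slight increase of $a_0$, it would do so strictly and satisfy $f(0)\neq0$. It would then have at least $2k+1$ distinct nonzero real roots. By Descartes' rule of signs, however, a nonzero polynomial with at most $k+1$ terms has at most $k$ positive and at most $k$ negative roots.

## 5 Comparison with the RBF Approach

The proof of Schmitt (2005) introduces a notion of general position for hyperspheres and establishes two perturbation lemmas for balls. It then approximates the centers by rational vectors and replaces the balls by narrow Gaussians. An exponential change of variables and a clearing of denominators turn the Gaussians into monomials, and the case $n=1$ is handled separately. None of these steps is needed for Theorem 2.

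The longer route has two by-products that are not part of the statement of the theorem. One is a lower bound for RBF networks, which we do not address. The other is that its shattered set has positive coordinates. This matters when the bound is transferred to product units, whose real exponents call for positive inputs. The same induction also recovers this property, if the new term is used to overturn selected signs instead of prescribing all of them.

**Proposition 3.** *For all $n\ge1$ and $k\ge0$, the class $\mathcal F_{n,k}$ shatters a set of $nk+1$ points in $(0,\infty)^n$.*

*Proof.* We construct sets $Q_0\subseteq Q_1\subseteq\cdots$ in $(0,\infty)^n$ such that $|Q_k|=nk+1$ and $\mathcal F_{n,k}$ strictly induces all dichotomies of $Q_k$. We start with $Q_0=\{\boldsymbol v_0\}$.

Let $k\geq 1$. For each dichotomy of $Q_{k-1}$, fix a function $f\in\mathcal F_{n,k-1}$ that strictly induces it. None of these finitely many functions vanishes at $\boldsymbol v_0$, so each polynomial $t\mapsto f(t\boldsymbol v_0)$ has only finitely many roots. Choose a number $t$ that exceeds all these roots and all coordinates of the points of $Q_{k-1}$. For $j=1,\ldots,n$, let $\boldsymbol q_j$ be $t\boldsymbol v_0$ with its $j$-th component multiplied by $\lambda>1$. By continuity, we can take $\lambda$ so close to $1$ that each fixed $f$ satisfies $f(\boldsymbol q_j)f(t\boldsymbol v_0)>0$ for all $j$. Put $Q_k=Q_{k-1}\cup\{\boldsymbol q_1,\ldots,\boldsymbol q_n\}$.

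Given a dichotomy $s$ of $Q_k$, let $f$ be the function fixed for its restriction to $Q_{k-1}$, and let $\tau\in\{-1,1\}$ be the sign of $f(t\boldsymbol v_0)$. Then $f$ strictly induces $s$ except at the points $\boldsymbol q_j$ with $j\in J=\{j:s(\boldsymbol q_j)=-\tau\}$. The term

$$h_N(\boldsymbol x)=\frac1N\prod_{j\in J}\left(\frac{x_j}{t}\right)^N$$

equals $\lambda^N/N$ at these points and lies in $(0,1/N]$ at all other points of $Q_k$. Since $\lambda^N/N\to\infty$ and $1/N\to0$, the function $f-\tau h_N\in\mathcal F_{n,k}$ strictly induces $s$ for large $N$. $\square$

Proposition 3 uses neither Lemma 1 nor Theorem 2, so it is by itself a second proof of the bound $nk+1$.

## 6 Conclusion

The lower bound $nk+1$ for higher-order neurons, and the larger bound $(n+1)k+1$, follow from a division of labor within each term. The size of its degree decides where the term dominates, while the sign of its coefficient and the parities of its exponents decide how it classifies there.

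We do not claim that the bound is optimal for $n\ge2$. For the related class of unions of $k$ half-spaces in $\mathbb R^n$ with $n\ge4$, Csikós et al. (2018) have shown by a more involved construction that the VC dimension has order $nk\log k$. Our argument gives each monomial its own group of $n+1$ points. A bound superlinear in $k$ would call for a more flexible assignment of points to monomials.
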